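# BLACK-BOX SOLVERS DO NOT BEAT REJECTION SAMPLING IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditioning a generative prior on a constraint of probability $p$ takes about $1/p$ draws by rejection. Solver-based guidance aims to avoid this cost with a modest number of projections onto the constraint set. We prove that no such method has a better dimension-free guarantee than rejection, even when the prior is known and log-concave, the constraint is convex, and the solver is exact. For the uniform prior on a ball of sufficiently high dimension, every sampler that makes $T$ solver calls has worst-case total variation error at least $1-(T+1)p-o(1)$. Rejection attains $(1-p)^{T+1}$, so the optimal dimension-free cost is $\Theta(1/p)$. The error can be detected by a single half-space. Our proof builds random convex sets on which a global solver reveals only the first failed test in a hidden list, and then chooses the list so that repairing one test disturbs those before it.

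## 1 INTRODUCTION

In imaging, simulation, and planning, a generative model must often be conditioned on a constraint that it rarely satisfies. Rejection sampling solves this problem exactly, at a cost inversely proportional to the probability $p$ of the constraint. Training-free guidance tries to do better by using more than a yes-or-no answer. It steers samples with gradients (Chung et al., 2023) or with the outputs of an optimization solver (Zhu et al., 2023; Christopher et al., 2024).

Proximal Diffusion Guidance (ProxDG; Anonymous, 2026) gives this approach a clear target. It turns solver outputs into gradients of a Moreau envelope and constructs a continuous path of distributions that ends at the constrained posterior. Its guided dynamics are biased, and its authors note that MCMC or sequential Monte Carlo can remove the bias asymptotically. The number of solver calls needed to do so is left open.

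There are good reasons to hope for a bound polynomial in $\log(1/p)$ and independent of the dimension. If the prior is log-concave and the constraint is convex, the posterior has no separated modes. One projection finds a feasible point. Even separating hyperplanes find one in $O(\log(1/p))$ calls, in any dimension, by the center-of-gravity method (Grünbaum, 1960).

We show that sampling admits no such bound. We make three contributions:

- **The optimal dimension-free cost of solver guidance.** Sampling under a convex constraint takes $\Theta(1/p)$ exact solver calls in the worst case. When $(T+1)p$ is small, the best overlap with the posterior after $T$ calls matches that of rejection to first order.
- **Failure on a linear statistic.** The same order of cost is needed to put the right mass on a half-space. The obstruction therefore persists under much weaker criteria than total variation.
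- **A reduction from global solvers to local tests.** We construct convex sets whose exact projections can be simulated from the first failed test in an ordered list. The reduction allows arbitrary queries and unlimited numerical precision.

## 2 RELATED WORK

Convex bodies can be sampled with polynomially many queries in the dimension (Dyer et al., 1991), including by projected and Moreau-smoothed Langevin algorithms (Bubeck et al., 2018; Brosse et al., 2017). Faster composite samplers replace the solver with a restricted Gaussian oracle, which is itself a sampler (Lee et al., 2021; Liu & Chewi, 2026). Our result shows that dependence on the dimension is unavoidable for any projection-based method that improves on the order of rejection.

Existing exponential lower bounds for conditioning rely on nonconvexity. Gupta et al. (2024) prove that diffusion posterior sampling is intractable under cryptographic assumptions, using priors that are far from log-concave. The preprint arXiv:2612.35381 determines the exponential, dimension-free cost of tilting a Gaussian by a possibly nonconvex Lipschitz function, given function values. Our bound is unconditional, our posterior is uniform on a convex set, and our oracle solves a global optimization problem.

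For smooth, well-conditioned log-concave targets, the known gradient-query lower bounds are subpolynomial in the dimension (Chewi et al., 2024; Zhou & Suzuki, 2026; Zou & Wang, 2026). Zhou & Suzuki (2026) is the closest work in technique. We borrow their use of Gaussian tensor fields of many degrees, their description of a query's influence by an exponential sum, and their recursion over gated layers that forces separated queries. Our random polytopes are in the spirit of Nazarov (2003). The new ingredients are the simulation of an exact solver, the masking of later tests by earlier ones, and a recursion whose cost matches the probability of the constraint.

## 3 BACKGROUND

**Constrained Posteriors.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$ and let $q$ be the uniform distribution on $\mathbb B$. For a closed convex set $K\subseteq\mathbb B$ with $q(K)\ge p$, the target is $\pi_K=q(\,\cdot\mid K)$. The proximal map of the constraint is the Euclidean projection $\mathrm{proj}_K$, for every step size.

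**Solver-Based Samplers.** A *$T$-call sampler* is a randomized algorithm that knows $d$, $p$, and $q$. It adaptively chooses at most $T$ points $y\in\mathbb R^d$, receives each $\mathrm{proj}_K(y)$ exactly, and outputs a point $X$. All other computation is free, including evaluations of the exact denoiser and its derivatives at every noise level.

Rejection sampling tests $T$ prior draws and returns the first feasible one, or an untested draw if all fail. Its total variation (TV) error is at most $(1-p)^{T+1}$.

**Notation.** We write $\Phi$ for the standard normal distribution function, $\circ$ for the entrywise product, and $\hat x=x/|x|$, with $\hat 0$ a fixed unit vector. Throughout, $n=T+1$.

## 4 THE COST OF SOLVER GUIDANCE

**Theorem 4.1.** *Fix an integer $T\ge0$, $p\in(0,1)$, and $\eta>0$. For all sufficiently large $d$, the following hold for every $T$-call sampler.*

*(a) There is a closed convex set $K$ with $\frac12\mathbb B\subseteq K\subseteq\mathbb B$ and $q(K)\ge p$ such that*
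$$\|\mathrm{Law}(X)-\pi_K\|_{\mathrm{TV}}\ \ge\ 1-(T+1)p-\eta .$$

*(b) If $p<1/2$, there are such a set $K$ and an open half-space $H$ through the origin with*
$$\pi_K(H)-\mathbb P(X\in H)\ \ge\ \tfrac12-Tp-\eta .$$

We now describe the random set $K$ that proves the theorem. Appendix A fixes its parameters.

### 4.1 Encoding Tests in a Convex Set

**Fields.** A *field* of degree $k_i$ is a function $G_i(z)=\langle\Xi_i,z^{\otimes k_i}\rangle$ on the unit sphere, where $\Xi_i$ has independent standard Gaussian entries. Its covariance is $\langle z,z'\rangle^{k_i}$. We use $I$ independent fields, collected in a vector $G$ and arranged in $L$ levels. Level $j$ has one *key* $A_j$ of degree $k_j^*$. It also has *guards* $U_{j,k,c}$ of degree $k$, where $k$ ranges over a set $\mathcal K_j$ of $4n$ degrees and $c=1,\dots,2n$. All these degrees are even and at least $4$.

**Tests.** A *test* is an affine function $F_P(g)=\langle\ell_P,g\rangle-\theta_P$ of the field values. Our list $F_1,\dots,F_J$ begins with all the *checks*, in any order, followed by the *gates* in the order $j=1,\dots,L$:
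$$\text{checks: }\ \pm U_{j,k,c}-5Rc,\qquad\qquad \text{gate } j:\ \ A_j+\omega\sum_{k,c}U_{j,k,c}-\tau. \tag{1}$$
A test *passes* if its value is below a small margin $m$. For part (b) only, we add a field $G_*$ of degree one and a final test $G_*+m$.

**Constraint set.** Fix a small angle $\alpha$ and write $\mathrm{Cap}(x)=\{a:|a|=1,\ \langle a,x\rangle>\cos\alpha\}$. Let $\nu$ be the rotation-invariant measure on the sphere that gives mass one to $\mathrm{Cap}(z)$ for unit $z$. For constants $\Gamma$ and $u_1>\dots>u_J$, set
$$\kappa_i^2=\cos^{-2k_i}\alpha-1,\qquad \sigma=\Gamma\alpha,\qquad \sigma_P^2=\sigma^2-|\ell_P\circ\kappa|^2,\qquad W_P=e^{u_P^2/(2\sigma^2)} .$$
With $Y_i(a)=G_i(a)/\cos^{k_i}\alpha$, define
$$w(a)=\sum_{P}W_P\,\Phi\!\left(\frac{F_P(Y(a))-u_P}{\sigma_P}\right)\ \le\ W:=\sum_PW_P. \tag{2}$$
Given the fields, let $\Pi$ be a Poisson process with intensity $w\,d\nu$. We call its points *normals* and put
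$$K=\{x\in\mathbb B:\ \langle a,x\rangle\le\cos\alpha\ \text{ for all }a\in\Pi\}. \tag{3}$$

This set is convex regardless of the fields. When a test fails in the direction $z$, it places many normals in $\mathrm{Cap}(z)$. These normals cut off the outer layer of the ball near $z$, and that layer holds almost all of the prior mass in the direction $z$. The posterior therefore concentrates on
$$S=\{x:\ F_P(G(\hat x))<m\ \text{ for all }P\}. \tag{4}$$

### 4.2 Making an Exact Solver Local

In high dimension, the solver can satisfy a bounded number of new half-spaces by moving a distance $O(1/d)$. Each call thus reveals the normals in only one cap (Appendix C). The first failed test contributes so many of these normals that later tests are lost in its fluctuations (Appendix D). What remains is the following game.

**The probing game.** A referee draws fields $G^0$ as above. At each time $t\le n$, a player chooses a unit vector $z_t$, called a *probe*, and a *shift* $\Delta_t\in\mathbb R^I$. The referee evaluates the tests at $g_t=G^0(z_t)+\Delta_t$ in order and stops at the first failure. The evaluated tests are *exposed*, and the player learns the values of the fields that occur in them. An exposed test is *active* if its value exceeds $-m$.

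The shifts describe the effect of moving along previously revealed normals. We call $\Delta_t$ *admissible* if every field $i$ of even degree satisfies
$$\Big|\Delta_{t,i}-\sum_P\ell_{P,i}\,k_i\,\psi_{t,P}(k_i)\Big|\le m,\qquad \psi_{t,P}(k)=\sum_s(b_s+b_s'k)\,|\langle z_s,z_t\rangle|^k. \tag{5}$$
The last sum runs over times $s<t$ at which $P$ was active. Its coefficients are arbitrary real numbers that may depend on $t$ and $P$.

**Proposition 4.2** (Informal, see Propositions C.1 and D.1)**.** *Every $T$-call sampler can be simulated by a player with admissible shifts, whose last probe is the direction of the output.*

### 4.3 Forcing Repeated Search

Gate $j$ fails in a small fraction of directions, roughly $\delta$. A player who meets a failure can move elsewhere, or can try to shift the key. Shifts obtained from very close probes disturb the high-degree guards, and shifts obtained from distant probes disturb the low-degree guards. Either repair therefore needs a second probe that exposes gate $j$ and is well separated from the first. Earlier gates vary on much finer scales, so this second probe must pass them afresh.

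**Proposition 4.3** (Informal, see Proposition E.2)**.** *With $t$ probes and admissible shifts, a player passes all checks and gates with probability at most $t(1+\delta)^{-L}$.*

The constraint has probability close to $(1-\delta)^L$. For small $\delta$ and a fixed value of this probability, $(1+\delta)^{-L}$ is nearly the same number. This gives the sharp coefficient in Theorem 4.1.

## 5 CONSEQUENCES FOR GUIDANCE

**Hard constraints.** Let $T^*(p,\varepsilon)$ be the least $T$ such that, in every dimension, some $T$-call sampler has TV error at most $\varepsilon\in(0,1)$ whenever $q(K)\ge p$. Theorem 4.1 and rejection sampling give the following.

**Corollary 5.1.** $\ (1-\varepsilon)/p-1\ \le\ T^*(p,\varepsilon)\ \le\ \log(1/\varepsilon)/p$.

The lower bound covers ProxDG with any schedule and guidance scale. It also covers MCMC corrections, particle methods (Wu et al., 2023), and guidance networks trained on solver outputs, provided that all solver calls are counted.

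**Soft objectives.** The bound extends to gradient guidance.

**Corollary 5.2.** *Theorem 4.1(a) also holds for targets proportional to $e^{-f}q$, where $f\ge0$ is convex, $\nabla f$ is Lipschitz, and $\int e^{-f}dq\ge p$. Each call may return the value, gradient, and a proximal point of $f$ at the query.*

*Proof.* Take $f=\mathrm{dist}(\cdot,K)^2/(2\lambda)$. All three answers are determined by one projection. Since $\frac12\mathbb B\subseteq K$, we have $K+s\mathbb B\subseteq(1+2s)K$, and hence
$$\int_{K^c}e^{-f}dq\le(1+2s)^d-1+e^{-s^2/(2\lambda)}.$$
For fixed $d$, choose $s$ and then $\lambda$ small. The target is then arbitrarily close to $\pi_K$, uniformly over these sets $K$. □

## 6 LIMITATIONS AND FUTURE WORK

Our result has three limitations. First, it concerns dimension-free guarantees. We do not track the required dimension, which is far larger than any used in practice, and the theorem does not exclude a cost polynomial in $\log(1/p)$ and $\log d$. Second, the proof uses the thin outer layer of the ball, and we do not know whether the conclusion holds for a Gaussian prior. Third, we treat the Euclidean solvers used by ProxDG. Solvers with arbitrary Bregman regularizers may be stronger.

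## A PARAMETERS

We measure distance between unit vectors by $\angle(z,z')=\arccos|\langle z,z'\rangle|$, which satisfies the triangle inequality.

### A.1 Choosing Degrees

**Lemma A.1.** *Given $n$ and $M,m,\bar\theta,k_0>0$, there are an even integer $k^*\ge\max(k_0,4)$, a set $\mathcal K$ of $4n$ even integers at least $4$, and $\underline\theta\in(0,\bar\theta)$ with the following property. Let*
$$\psi(x)=\sum_{s=1}^n(b_s+b_s'x)e^{-\theta_sx},\qquad \theta_s\in[0,\infty)\setminus[\underline\theta,\bar\theta].$$
*If $|k\psi(k)|\le M$ for all $k\in\mathcal K$, then $|k^*\psi(k^*)|\le m$.*

*Proof.* Put $D=2n$ and choose an even $h\ge4$ with $e^{-\bar\theta h}\le1/(4D)$. For integers $N'>N>D$, set
$$k^*=Nh,\qquad h'=N'h,\qquad \underline\theta=1/h',\qquad \mathcal K=\{h,2h,\dots,Dh\}\cup\{h',2h',\dots,Dh'\}.$$
Split $\psi=\psi_{\rm fast}+\psi_{\rm slow}$ according to whether $\theta_s>\bar\theta$ or $\theta_s<\underline\theta$. Let $a=\max_{1\le i\le D}|\psi_{\rm fast}(ih)|$ and $b=\max_{[0,Dh']}|\psi_{\rm slow}|$.

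**Fast terms.** The sequence $\psi_{\rm fast}(ih)$ obeys a linear recurrence of order $D$ with characteristic roots in $[0,1/(4D)]$. The absolute values of its coefficients sum to at most $(1+1/(4D))^D-1<1/2$. Hence $|\psi_{\rm fast}(ih)|\le\gamma_Na$ for all $i\ge N$, where $\gamma_N=2^{-\lfloor(N-1)/D\rfloor}$.

**Slow terms.** The function $y(x)=\psi_{\rm slow}(h'x)$ solves an equation $\prod_{i=1}^D(\partial+\vartheta_i)y=0$ with $\vartheta_i\in[0,1]$. By Rolle's theorem, a nonzero solution has at most $D-1$ real zeros. The rates and the normalized initial conditions range over a compact set. Therefore $b\le C\max_{1\le i\le D}|\psi_{\rm slow}(ih')|$, where $C$ depends only on $D$.

**Assembly.** The hypothesis gives $a\le M/h+b$ and $b\le C(M/h'+\gamma_Na)$. Once $C\gamma_N\le1/2$, these imply $b\le2CM(1/h'+\gamma_N/h)$. Thus
$$|k^*\psi(k^*)|\le Nh(b+\gamma_Na)\le4CM\,N/N'+(4C+1)M\,N\gamma_N .$$
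Choose $N$ large, and then $N'$ large. □

**Lemma A.2.** *Suppose that at most $n$ unit vectors $z_s$ satisfy $\angle(z,z_s)\ge r>0$, and let $k>n$. The projection of $z^{\otimes k}$ onto the span of the $z_s^{\otimes k}$ has norm at most $(1+\cot r)^n/\sqrt k$.*

*Proof.* Choose $v_s\perp z$ with $|v_s|\le\cot r$ and $\langle z+v_s,z_s\rangle=0$. Let $V$ be the symmetrization of $\bigotimes_s(z+v_s)$, padded with copies of $z$ to order $k$. Then $V$ is orthogonal to every $z_s^{\otimes k}$.

A term of $V$ with $j\ge1$ factors $v_s$ is an average of $\binom kj\ge k$ orthogonal tensors, one for each set of positions of those factors. Each has norm at most $\cot^jr$. Summing the terms gives $|V-z^{\otimes k}|\le(1+\cot r)^n/\sqrt k$, which bounds the projection. □

### A.2 Order of Choices

Assume $\eta<1$. Set $p'=p$ for part (a) and $p'=2p$ for part (b).

1. **Gates.** Choose $L$, $\tau>0$, and $m\in(0,1)$ such that, with $\delta=1-\Phi(\tau+6m)$,
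$$2\Phi(-m)\,\Phi(\tau-m)^L>p',\qquad (1+\delta)^{-L}<p'+\eta/n. \tag{6}$$
To do so, fix $p_1$ slightly above $p'$ and solve $\Phi(\tau)^L=p_1$. Then $(2-\Phi(\tau))^{-L}\to p_1$ as $L\to\infty$. Take $L$ large and then $m$ small. This fixes $I$ and $J$.

2. **Checks.** Choose $R\ge2$ such that $n^2LI/R^2\le\eta$, and such that the first inequality in (6) still holds after subtracting $I/R^2$ from its left side. Put $\omega=m/(88Rn^3)$ and $M=13Rn/\omega$.

3. **Degrees.** Start from $r_{L+1}=1$. For $j=L,\dots,1$, set $\bar r_j=r_{j+1}/(4n)$. Apply Lemma A.1 with $\bar\theta=-\log\cos(\bar r_j/4)$ to obtain $k_j^*>n$, $\mathcal K_j$, and $\underline\theta$, taking $k_0$ so large that
$$(1+\cot\bar r_j)^n\big/\sqrt{k_j^*}\ \le\ m/(R+\tau+6m). \tag{7}$$
Define $\underline r_j<\bar r_j/4$ by $\underline\theta=-\log\cos\underline r_j$. Choose $r_j>0$ with
$$3nr_j\le\underline r_j,\qquad Rnr_j\sqrt{k_j^*}\le m. \tag{8}$$

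4. **Noise.** Put $\epsilon=\eta/(IR^2)$. Since $\kappa_i^2/\alpha^2\to k_i$, we can choose $\Gamma$ such that $|\ell_P\circ\kappa|^2\le\epsilon\sigma^2$ for all $P$ and all small $\alpha$. In particular, $\sigma_P>0$.

5. **Priorities.** Choose $u_J\ge2$ with $e^{-u_Jm/(2\Gamma^2)}\le\eta p$, and set $u_P=4u_{P+1}^2/m$.

None of these parameters depends on $\alpha$ or $d$. We write $O_{\mathbb P}$ and $o_{\mathbb P}$ for bounds in probability as $d\to\infty$ with $\alpha<\pi/4$ fixed. We write $o(1)$ for a quantity that vanishes when we first let $d\to\infty$ and then $\alpha\to0$. All these bounds are uniform over samplers.

## B THE POSTERIOR

Define $\Lambda_P(g)=W_P\Phi((F_P(g)-u_P)/\sigma)$ and $\Lambda=\sum_P\Lambda_P$. For small $\alpha$, Gaussian tail bounds give
$$F_P(g)<0\ \Rightarrow\ \Lambda_P(g)\le e^{u_PF_P(g)/\sigma^2},\qquad\quad F_P(g)\ge m\ \Rightarrow\ \Lambda_P(g)\ge e^{u_Pm/(2\sigma^2)}. \tag{9}$$

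**Lemma B.1.** *Fix $\alpha$ and a unit vector $z$, and let $d\to\infty$.*

1. *A uniform $a\in\mathrm{Cap}(z)$ satisfies $a=z\cos\alpha+\zeta\sin\alpha+O_{\mathbb P}(1/d)$, where $\zeta$ is a uniform unit vector in $z^\perp$.*
2. *If $z'$ is a unit vector and $\sqrt d\,|z-z'|\to0$, then $\nu(\mathrm{Cap}(z')\setminus\mathrm{Cap}(z))\to0$.*
3. *For fixed $s\ge0$, we have $\int_{\mathrm{Cap}((1-s/d)z)}w\,d\nu=e^{-s\cot^2\alpha}\Lambda(G(z))+o_{\mathbb P}(1)$.*

*Proof.* The height $h=\langle a,z\rangle$ has density proportional to $(1-h^2)^{(d-3)/2}$. Hence $d(h-\cos\alpha)$ converges to an exponential variable of rate $\cos\alpha/\sin^2\alpha$. This proves Part 1 and shows that the cap in Part 3 has mass tending to $e^{-s\cot^2\alpha}$.

For $a$ uniform in $\mathrm{Cap}(z')$, Part 1 gives $\langle a,z-z'\rangle=o_{\mathbb P}(1/d)$. The exponential limit has no atom at zero, so Part 2 follows.

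For Part 3, draw $a,a'$ independently from the cap in question. Then $\langle a,a'\rangle\to\cos^2\alpha$ in probability. Comparing covariances shows that $(G(z),Y(a),Y(a'))$ converges in law to $(g,\,g+\kappa\circ Z,\,g+\kappa\circ Z')$, where $g,Z,Z'$ are independent standard Gaussian vectors. Averaging (2) over $Z$ gives $\Lambda(g)$. Since $w$ is a bounded continuous function of $Y$,
$$\mathbb E\big[(w(a)-\Lambda(G(z)))(w(a')-\Lambda(G(z)))\big]\to0.$$
Thus the average of $w$ over the cap differs from $\Lambda(G(z))$ by a term that vanishes in $L^2$. □

**Proposition B.2.** *We have $\mathbb P(q(K)\ge p)=1-o(1)$ and $\mathbb E\,q(K\setminus S)\le\eta p+o(1)$.*

*Proof.* For $x\sim q$, the depth $d(1-|x|)$ converges to $s\sim\mathrm{Exp}(1)$ and is independent of $\hat x$. The point lies in $K$ exactly when $\mathrm{Cap}(x)$ contains no normal. By Lemma B.1,
$$\mathbb E\,q(K)\ \to\ v_\alpha:=\mathbb E\exp\!\big(-e^{-s\cot^2\alpha}\Lambda(g)\big),\qquad g\sim\mathcal N(0,\mathrm{Id}). \tag{10}$$
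Two independent prior points are asymptotically orthogonal. Their caps are then disjoint, and their field values are asymptotically independent. Hence $\mathbb E\,q(K)^2\to v_\alpha^2$, and $q(K)\to v_\alpha$ in probability.

All tests are negative if every guard is at most $R$ in absolute value, every key is below $\tau-m$, and, in part (b), $G_*<-m$. By (6) and the choice of $R$, this event has probability greater than $p$. On it, $\Lambda(g)\to0$ as $\alpha\to0$ by (9). Thus $\liminf_{\alpha\to0}v_\alpha>p$.

The limit of $\mathbb E\,q(K\setminus S)$ is the expectation in (10), restricted to the event that some test fails. By (9), its integrand tends to zero as $\alpha\to0$ whenever $s<u_Jm/(2\Gamma^2)$. The remaining depths have probability at most $\eta p$. □

## C SIMULATING THE SOLVER

A *cap call* at a unit vector $z$ returns a fresh Poisson sample with intensity $w\,d\nu$ on $\mathrm{Cap}(z)$.

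**Proposition C.1.** *For every $T$-call sampler there is an algorithm making $T$ cap calls such that the two joint laws of the fields and the output are within $o(1)$ in TV.*

*Proof.* **Step 1: The simulation.** Condition on the fields. Let $K_t$ be defined by (3), using only the normals revealed in the first $t$ calls. Given the next query $y$, compute $x^0=\mathrm{proj}_{K_{t-1}}(y)$, let $z_t$ be its direction, and reveal $\Pi\cap\mathrm{Cap}(z_t)$. Answer with $x=\mathrm{proj}_{K_t}(y)$.

Given the history, $\Pi$ remains Poisson on the unexplored region. We can therefore generate the new normals by making a cap call and discarding its points in earlier caps. Since $K\subseteq K_t$, the answer is exact whenever $x\in K$. If $|x^0|\le\cos\alpha$, then $x=x^0\in K$, so assume otherwise.

**Step 2: The answer barely moves.** Write $a_l$ for the new normals and $v=x-x^0$. The optimality conditions are
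$$y-x^0=N^0+\mu^0x^0,\qquad y-x=N+\mu x+\sum_l\lambda_la_l. \tag{11}$$
Here $N^0$ and $N$ lie in the normal cones of the old polyhedron at $x^0$ and $x$. The multipliers $\mu^0,\mu,\lambda_l$ are nonnegative.

Let $E$ be the span of $y$ and the old normals. It contains $x^0$. Both $\dim E$ and the number of new normals are $O_{\mathbb P}(1)$, since $w\le W$. The new normals are a subset of a Poisson sample of intensity $W\,d\nu$ on the cap. By Lemma B.1, their projections onto $E^\perp$ have Gram matrix $\sin^2\alpha\cdot\mathrm{Id}+o_{\mathbb P}(1)$. Projecting the second equation in (11) onto $E^\perp$ gives
$$\sum_l\lambda_l\le O_{\mathbb P}(1)\,(1+\mu)|v|.$$

Convexity and complementary slackness give $\langle N-N^0,v\rangle\ge0$, $\ \mu^0\langle x^0,v\rangle\le0$, and $\mu\langle x,v\rangle\ge\mu|v|^2/2$. If $\lambda_l>0$, then $-\langle a_l,v\rangle=\langle a_l,x^0\rangle-\cos\alpha\le O_{\mathbb P}(1/d)$. Subtract the equations in (11) and take the inner product with $v$ to obtain
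$$(1+\mu/2)|v|^2\le-\sum_l\lambda_l\langle a_l,v\rangle\le O_{\mathbb P}(1/d)\,(1+\mu)|v|.$$
Thus $|v|=O_{\mathbb P}(1/d)$, however far the query is from the ball.

**Step 3: The answer is feasible.** Any normal whose constraint is violated by $x$ is unrevealed and lies in $\mathrm{Cap}(\hat x)\setminus\mathrm{Cap}(z_t)$. By Step 2 and Lemma B.1, this set has $\nu$-mass $o_{\mathbb P}(1)$. Since $w\le W$, we have $x\in K$ with probability tending to one. A union bound over the $T$ calls completes the proof. □

## D REDUCTION TO THE PROBING GAME

**Proposition D.1.** *Consider an algorithm that makes cap calls at $z_1,\dots,z_T$ and then chooses a unit vector $z_n$. There is a player with the following properties.*

1. *The law of $(z_t,g_t)_{t\le n}$ in the game is within $2\eta+o(1)$ in TV of the law of $(z_t,G(z_t))_{t\le n}$ under the algorithm.*
2. *All shifts are admissible with probability $1-o(1)$.*
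3. *A field has zero shift until a test involving it has been exposed.*

*Proof.* We fix the algorithm's random seed. In every model below, the total number of normals is stochastically bounded by a Poisson variable of mean $TW$.

**Step 1: Gaussian coordinates.** List the probes and normals in order of appearance, with each batch in random order. For each field $i$, apply Gram–Schmidt to their $k_i$-th tensor powers. Let $e_{l,i}$ be the vector contributed by the normal $a_l$, and put $Z_l=(\langle\Xi_i,e_{l,i}\rangle)_i$. If a tensor is linearly dependent on its predecessors, we use an auxiliary orthogonal direction with an independent Gaussian coordinate.

Suppose that the normals are uniform on their caps. By Lemma B.1, a normal from call $s$ satisfies $a_l=z_s\cos\alpha+\zeta_l\sin\alpha+o_{\mathbb P}(1)$, where $\zeta_l$ is the normalized component of $a_l$ orthogonal to all earlier vectors. The tensor $(z_s+\zeta_l\tan\alpha)^{\otimes k_i}-z_s^{\otimes k_i}$ has norm $\kappa_i$ and is orthogonal to all earlier tensor powers. Therefore
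$$\kappa_ie_{l,i}=(z_s+\zeta_l\tan\alpha)^{\otimes k_i}-z_s^{\otimes k_i}+o_{\mathbb P}(1). \tag{12}$$

**Step 2: The normals can be taken uniform.** Realize a cap call as a Poisson process of triples $(a,P,\xi)$ with intensity
$$W_P\,\mathbf 1\{F_P(Y(a))+\sigma_P\xi\ge u_P\}\ \nu(da)\,d\Phi(\xi).$$
The algorithm sees only $a$. Let $\mathbb Q$ be the law obtained by deleting the indicator. The true law has density
$$\prod_{t\le T}\Big[\exp\Big(W-\int_{\mathrm{Cap}(z_t)}w\,d\nu\Big)\prod_{l\text{ in call }t}\mathbf 1\{F_{P_l}(Y(a_l))+\sigma_{P_l}\xi_l\ge u_{P_l}\}\Big] \tag{13}$$
with respect to $\mathbb Q$. Write $g_t=G(z_t)$. Define $\mathbb P_1$ by replacing the integral in (13) with $\Lambda(g_t)$, and $Y(a_l)$ with $g_t+\kappa\circ Z_l$. Under $\mathbb Q$, each modified factor has conditional mean one given the past and $g_t$. Hence $\mathbb P_1$ is a probability law.

Under $\mathbb Q$, all probes and normals are independent of the fields. Lemma B.1 and (12) show that each replacement changes its argument by $o_{\mathbb P}(1)$. Since $\xi_l$ has a density, the indicators agree with probability tending to one. Both likelihoods are bounded by $e^{TW}$, so $\mathbb P_1$ is within $o(1)$ of the true law in TV.

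Under $\mathbb P_1$, call $t$ produces independent $\mathrm{Poisson}(\Lambda_P(g_t))$ numbers of uniform normals with each label $P$. Give each normal the *mark*
$$\beta_l=\big(\langle\ell_P\circ\kappa,Z_l\rangle+\sigma_P\xi_l\big)/\sigma.$$
It is a standard Gaussian conditioned on $F_P(g_t)+\sigma\beta_l\ge u_P$. Given the past and the positions, labels, and marks of the batch, the $Z_l$ are independent Gaussians with
$$\mathbb E\,Z_l=\beta_l\,(\ell_{P_l}\circ\kappa)/\sigma,\qquad (1-\epsilon)\mathrm{Id}\preceq\mathrm{Cov}(Z_l)\preceq\mathrm{Id}. \tag{14}$$
The Gram–Schmidt coordinates contributed by probes remain standard Gaussian given the past.

**Step 3: Unexposed tests can be removed.** Suppose that $P<J$ is the first failed test at time $t$, and put $\Lambda'=\sum_{P'>P}\Lambda_{P'}(g_t)$. By (9) and the choice of priorities,
$$\Lambda'\big/\sqrt{\Lambda_P(g_t)}\ \le\ J\,e^{u_{P+1}^2/(2\sigma^2)}\,e^{-u_{P+1}^2/\sigma^2}\ \le\ Je^{-1/\sigma^2}. \tag{15}$$
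Call the normals with labels $P'>P$ *hidden*. Give each of them the *displayed* label $P$ and an independent displayed mark drawn as for label $P$. All other normals display their true labels and marks. Thus $\mathrm{Poisson}(\Lambda_P+\Lambda')$ normals display $P$, and each is hidden independently with probability $\Lambda'/(\Lambda_P+\Lambda')$.

Define $\mathbb P_2$ by the same sequential procedure as $\mathbb P_1$, except that each $Z_l$ has identity covariance and its mean in (14) uses the displayed data. The *record* consists of all probes, values $g_t$, normals, and true and displayed data. We compare its laws under $\mathbb P_1$ and $\mathbb P_2$.

The coordinates influence the record only through the values $g_t$. By induction, their conditional law given the record so far is their product Gaussian law, conditioned on these linear observations. The likelihood ratio at a given record is therefore the same as if its observation directions had been fixed in advance.

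Orthonormalize those directions, and let $O$ be the resulting observation map. It has at most $nI$ rows. Let $e$ be the vector of observations, centered at its mean in this fixed-direction version of $\mathbb P_2$. Let $v$ be the difference between the true and displayed mean vectors. By (14),
$$\frac{d\mathbb P_1}{d\mathbb P_2}\ \ge\ \exp\!\Big(\frac{|e|^2}{2}-\frac{(|e|+|Ov|)^2}{2(1-\epsilon)}\Big). \tag{16}$$

We bound $e$ and $Ov$ under $\mathbb P_2$. The successive entries of $e$ are conditionally standard Gaussian, so $|e|^2\le IR^2$ except with probability $n/R^2\le\eta$. True and displayed marks each have intensity at most $2W\,d\Phi$ per call, and $W\le Je^{u_1^2/(2\sigma^2)}$. Hence, with probability $1-o(1)$,
$$\text{every mark satisfies }\ |\beta_l|\le2u_1/\sigma. \tag{17}$$

Let $h_l$ be the Frobenius norm of the block of $O$ that acts on $Z_l$. Then $\sum_lh_l^2\le nI$, and (17) gives $|Ov|\le(4u_1/\sigma)\sum_{l\text{ hidden}}h_l$. Under $\mathbb P_2$, the identities of the hidden normals have no effect on the run. We can therefore choose them after the run has ended. If $N_t$ normals display the failed label at time $t$, Cauchy–Schwarz and (15) give
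$$\mathbb E\sum_{l\text{ hidden}}h_l\ \le\ \sum_t\mathbb E\Big[\frac{\Lambda'}{\Lambda_P+\Lambda'}\sqrt{nIN_t}\Big]\ \le\ T\sqrt{nI}\,Je^{-1/\sigma^2}.$$
Thus $|Ov|\le\alpha$ with probability $1-o(1)$. By (16) and the choice of $\epsilon$, the likelihood ratio is at least $1-\eta-o(1)$ outside an event of probability $\eta+o(1)$. The two laws of the record are within $2\eta+o(1)$ in TV.

Finally, discard the true labels and marks, and replace each Poisson mean $\Lambda_P+\Lambda'$ with $\Lambda_P$. By Pinsker's inequality, this costs at most $\Lambda'/\sqrt{\Lambda_P}$ per call, which is $o(1)$ by (15).

**Step 4: The player.** In the resulting model, only exposed tests produce normals. Subtracting the means (14) leaves independent standard Gaussian coordinates, which we identify with the coordinates of $G^0$. The model is therefore a run of the game. The player generates normals and marks from the exposed values, passes the normals to the algorithm, and uses the shifts
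$$\Delta_{t,i}=\sum_{l\text{ before }t}\frac{\beta_l\,\ell_{P_l,i}}{\sigma}\,\big\langle\kappa_ie_{l,i},\,z_t^{\otimes k_i}\big\rangle .$$
This proves Parts 1 and 3.

For Part 2, consider a normal from call $s$ and write $\rho=\langle z_s,z_t\rangle$ and $c_l=\langle\zeta_l,z_t\rangle$. By (12), the inner product above is $(\rho+c_l\tan\alpha)^k-\rho^k+o_{\mathbb P}(1)$, where $k=k_i$. The difference of powers equals
$$k\rho^{k-1}c_l\tan\alpha+\tfrac12k(k-1)\rho^{k-2}c_l^2\tan^2\alpha$$
up to an error of at most $2^k|c_l|^3\tan^3\alpha$. The $\zeta_l$ are orthonormal, so $\sum_l|c_l|^3\le1$. By (17), $|\beta_l|/\sigma\le2u_1/(\Gamma\alpha)^2$. The total error in each shift is therefore $O(\alpha)+o_{\mathbb P}(1)$.

For even $k\ge4$, the two retained terms have the form $k(b+b'k)|\rho|^k$, with $b,b'$ independent of $k$. By (9), with probability $1-o(1)$ only active tests produce normals. This proves (5). □

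## E LOWER BOUND FOR THE PROBING GAME

Call a run *regular* if all shifts are admissible and, for every field $i$, the projection of its Gaussian tensor onto $\mathrm{span}\{z_t^{\otimes k_i}:t\le n\}$ has norm at most $R$. By sequential Gram–Schmidt, each squared norm has mean at most $n$. The second condition therefore fails with probability at most $nI/R^2$. In a regular run, any two probes and any field of even degree satisfy
$$|G_i^0(z)|\le R,\qquad |G_i^0(z)-G_i^0(z')|\le R\sqrt{k_i}\;\angle(z,z'). \tag{18}$$

For $1\le j\le L+1$, a probe is *$j$-visible* if it passes all checks and the first $j-1$ gates. For $j\le L$, these are exactly the probes that expose gate $j$. We write $\psi_{t,j}$ for the function in (5) that belongs to gate $j$.

**Lemma E.1.** *In a regular run, suppose that $z_t$ passes all checks. Then the guards contribute at most $m$ in absolute value to gate $j$. If the shift of $A_j$ exceeds $2m$ in absolute value, then some earlier $j$-visible probe $z_s$ satisfies $\underline r_j\le\angle(z_s,z_t)\le\bar r_j/4$.*

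*Proof.* Passing all checks bounds each guard value by $10Rn+m\le11Rn$. There are $8n^2$ guards at level $j$, so their contribution is at most $88Rn^3\omega=m$.

Fix $k\in\mathcal K_j$. Call a copy $U_{j,k,c}$ *untouched* if neither of its checks has been active before. At any time $s$, (5) and (18) place the value of every untouched copy within $R+m$ of $\omega k\psi_{s,j}(k)$. If one of its checks is active and passes, then
$$\big|\,|\omega k\psi_{s,j}(k)|-5Rc\,\big|\le R+2m\le2R.$$
This holds for at most one $c$. At most one exposed check fails, so each probe touches at most two new copies. There are $2n$ copies, and hence one is untouched at time $t$. Its value gives $|k\psi_{t,j}(k)|\le13Rn/\omega=M$.

This bound holds for every $k\in\mathcal K_j$. The rates in $\psi_{t,j}$ are $-\log\cos\angle(z_s,z_t)$ for earlier $j$-visible probes $z_s$, and orthogonal probes contribute nothing. If no such probe lies in the stated range, Lemma A.1 gives $|k_j^*\psi_{t,j}(k_j^*)|\le m$. By (5), the shift of $A_j$ is then at most $2m$ in absolute value. □

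**Proposition E.2.** *For every player and $t\le n$, the probability that one of the first $t$ probes is $(L+1)$-visible is at most*
$$t(1+\delta)^{-L}+nL\;\mathbb P(\text{the run is not regular}).$$

*Proof.* Consider only the first $t$ probes. A $j$-visible probe is *$j$-new* if it is farther than $r_j$ from every earlier $j$-visible probe. For $j\le L$, it is *$j$-isolated* if it is farther than $\bar r_j$ from all of them. Isolated probes are new. By following links to earlier probes, we see that every $j$-visible probe lies within $nr_j$ of a $j$-new probe and within $n\bar r_j$ of a $j$-isolated probe. Let $N_j$ be the number of $j$-new probes.

**Step 1: Isolated probes see fresh keys.** The key $A_j$ is read only at $j$-visible probes. At a $j$-isolated probe $y$, its unshifted value is
$$A_j^0(y)=\sqrt{1-\chi^2}\,Z+Z'.$$
Here $Z$ is standard Gaussian given everything read so far, and $Z'$ is the contribution of the earlier readings of $A_j$. By Lemma A.2 and (7), $\chi\le m/(R+\tau+6m)$. In a regular run, $|Z'|\le\chi R$.

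Call $y$ *bad* if $Z\ge\tau+6m$, and *good* otherwise. It is bad with conditional probability $\delta$. In a regular run, a bad probe satisfies $A_j^0(y)\ge\tau+5m$.

**Step 2: Weights.** Give each good isolated probe weight $1$, each bad isolated probe weight $\delta/(1+\delta)$, and every other $j$-new probe weight $1/(1+\delta)$. An isolated probe has conditional expected weight
$$1-\delta+\frac{\delta^2}{1+\delta}=\frac1{1+\delta}.$$
The expected total weight is therefore $\mathbb EN_j/(1+\delta)$.

**Step 3: Passing gate $j$ requires weight one.** Let $z$ be $(j+1)$-visible in a regular run. We claim that the probes within $r_{j+1}/4$ of $z$ have total weight at least one. They include an isolated probe, since $n\bar r_j=r_{j+1}/4$. It therefore suffices to find among them a good isolated probe, or a new probe that is not isolated.

Choose a $j$-new probe $y$ within $nr_j$ of $z$. We are done unless $y$ is isolated and bad. In that case, (8) and (18) give $A_j^0(z)\ge\tau+4m$. Since $z$ passes gate $j$ and the guards contribute at most $m$, the shift of $A_j$ is below $-2m$. Lemma E.1 gives an earlier $j$-visible probe $z_s$ at distance between $\underline r_j$ and $\bar r_j/4$ from $z$.

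Choose a $j$-new probe $y'$ within $nr_j$ of $z_s$. By (8),
$$0<\underline r_j-2nr_j\le\angle(y,y')\le\bar r_j/4+2nr_j<\bar r_j .$$
Distinct isolated probes are farther than $\bar r_j$ apart, so $y'$ is not isolated. It lies within $\bar r_j$ of $z$, which proves the claim.

**Step 4: Recursion.** Distinct $(j+1)$-new probes are farther than $r_{j+1}$ apart, so their neighborhoods in Step 3 are disjoint. Hence
$$\mathbb EN_{j+1}\le\frac{\mathbb EN_j}{1+\delta}+n\,\mathbb P(\text{the run is not regular}).$$
We have $N_1\le t$, and $N_{L+1}\ge1$ whenever some probe is $(L+1)$-visible. Iterating proves the proposition. □

## F PROOF OF THEOREM 4.1

*Proof.* Draw $K$ from (3) and run the sampler. Apply Propositions C.1 and D.1 with last probe $z_n=\hat X$. For the resulting player,
$$nL\;\mathbb P(\text{the run is not regular})\le n^2LI/R^2+o(1)\le\eta+o(1).$$
Let $\mathcal A$ be the event $q(K)\ge p$. Proposition B.2 gives
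$$\mathbb E[\pi_K(S)\mathbf 1_{\mathcal A}]\ge1-\eta-o(1). \tag{19}$$

**Part (a).** The event $X\in S$ says that the last probe passes every test. Proposition E.2 and (6) give
$$\mathbb P(X\in S)\le n(1+\delta)^{-L}+3\eta+o(1)\le np+4\eta+o(1).$$
Together with (19), this yields
$$\mathbb E\big[\big(\pi_K(S)-\mathbb P(X\in S\mid G,\Pi)\big)\mathbf 1_{\mathcal A}\big]\ge1-np-5\eta-o(1).$$
If the right side is positive, some realization in $\mathcal A$ has at least this discrepancy. Otherwise the bound is trivial.

**Part (b).** Let $H=\{x:\langle\Xi_*,x\rangle<0\}$, so that $S\subseteq H\cup\{0\}$. Suppose that none of the first $T$ probes in the game is $(L+1)$-visible. Then $G_*^0$ has never been read and has zero shift. Its value at the last probe is negative with conditional probability $1/2$. Proposition E.2 with $t=T$ and $p'=2p$ therefore gives
$$\mathbb P(X\in H)\le\tfrac12+\tfrac12\big(2Tp+2\eta\big)+2\eta+o(1).$$
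Subtracting this from (19) gives a realization in $\mathcal A$ with discrepancy at least $\frac12-Tp-4\eta-o(1)$, provided that this number is positive. Otherwise, take $K=\mathbb B$ and whichever of two opposite half-spaces is less likely to contain $X$.

In both parts, choose $\alpha$ small and then $d$ large, so that the $o(1)$ terms are at most $\eta$. These choices do not depend on the sampler. Every realization satisfies $\frac12\mathbb B\subseteq(\cos\alpha)\mathbb B\subseteq K$. Replacing $\eta$ with $\eta/6$ completes the proof. □
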